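# Defensive Generation Beyond the Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which tests an efficient online generative model can pass when outcomes are high-dimensional. Farina and Perdomo (2026a) handle tests of the mean and covariance on the Euclidean ball. Their method needs a separation oracle for the feasible moments, and separation is NP-hard from degree three on. We give a polynomial-time generator on the unit ball of $\mathbb R^d$ for kernel tests that examine moments of every order and see the whole generated distribution. Against adversarial data, its cumulative error after $T$ rounds is
$$O\big(\sqrt T+\min\{d^d,\;T(\log\log T)^2/\log T\}\big).$$
The second term cannot be removed unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The main ingredient maximizes a polynomial over the ball, to error $\varepsilon$ times its Frobenius norm, in time $\mathrm{poly}(d)\exp(\tilde O(1/\varepsilon))$. Standard subspace enumeration has exponent $1/\varepsilon^2$. We also obtain all moments on general convex bodies, and error $\tilde O(\sqrt T)$ on arbitrary outcome spaces when the data are smoothed.

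## 1 Introduction

A generative model is usually judged by its distance from the distribution that produced the data. When an adversary supplies the data one point at a time, there is no such distribution. Outcome indistinguishability, or OI (Dwork et al., 2021), gives a criterion that still makes sense: fix a class of tests, and accept the model if none of them can tell its samples from the real outcomes.

This criterion is only as strong as its tests. For vector-valued outcomes, the Defensive Generation algorithm of Farina and Perdomo (2026a) allows tests with a very rich dependence on the features. Their dependence on the outcome must be quadratic on the ball and linear on a general convex set. A model can pass all such tests while having the wrong skew, tails or number of modes.

This paper removes the limit on the degree. The obstacle is computational. Defensive Generation first forecasts a vector of moments and then fits a distribution to it, but recognizing feasible third moments is already NP-hard. We forecast distributions directly, using only approximate maximization over outcomes, and we design a new algorithm for that maximization. We also show that every generator must, in effect, solve the same maximization problem.

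Section 1.1 states the results, Section 1.2 illustrates them, and Section 2 explains the ideas.

### 1.1 Overview of Contributions

Let $\mathcal P$ be the set of finitely supported distributions on an outcome space $\mathcal Y$. In round $t$, Nature shows features $x_t\in\mathcal X$. The Learner announces a finitely supported distribution $\mathcal D_t$ on $\mathcal P$, from which its model $\mu_t$ is drawn. Nature then chooses $y_t\in\mathcal Y$.

**Definition 1.** The gap of a test $f:\mathcal X\times\mathcal P\times\mathcal Y\to\mathbb R$ is
$$\mathrm{OIGap}_T(f)=\Big|\sum_{t=1}^T\mathbb E_{\mu\sim\mathcal D_t}\big[f(x_t,\mu,y_t)-\mathbb E_{\tilde y\sim\mu}f(x_t,\mu,\tilde y)\big]\Big|.$$
A generator is online OI for a class if every test in the class has gap $o(T)$.

This is the definition of Farina and Perdomo, with the side information taken to be all of $\mu_t$.

Fix a kernel $\kappa$ on $\mathcal Y$ with $\kappa(y,y)\le1$, and let $\mathcal G$ be its reproducing kernel Hilbert space (RKHS).

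**Definition 2.** An RKHS $\mathcal H$ of tests is *$\kappa$-bounded* if, for all $f\in\mathcal H$ and all $(x,\mu)$, the section $f(x,\mu,\cdot)$ lies in $\mathcal G$ and $\|f(x,\mu,\cdot)\|_{\mathcal G}\le\|f\|_{\mathcal H}$.

One example is the RKHS of a product kernel $k_0((x,\mu),(x',\mu'))\,\kappa(y,y')$, where $k_0$ is any kernel bounded by 1, continuous or not. The classes of Farina and Perdomo consist of tests $h(x,\mathbb E_\mu s)^\top s(y)$ for a finite list of statistics $s$. After rescaling, they are $\kappa$-bounded with $\kappa(y,y')\propto\langle s(y),s(y')\rangle$.

For vector outcomes we use the *exponential kernel* $\kappa(y,y')=e^{\langle y,y'\rangle-1}$. Its RKHS consists of the power series
$$g(y)=\sum_{k\ge0}\langle A_k,y^{\otimes k}\rangle,\qquad \|g\|_{\mathcal G}^2=e\sum_{k\ge0}k!\,\|A_k\|_F^2<\infty, \tag{1}$$
where the $A_k$ are symmetric tensors. In particular, it contains every polynomial.

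**Theorem 1 (Informal).** *In each setting below and for every $\kappa$-bounded $\mathcal H$, there is a generator whose round $t$ takes time polynomial in $t$ and the dimension. It achieves the following gaps simultaneously for all tests of norm at most 1.*

1. ***High-dimensional outcomes.*** *On the unit ball of $\mathbb R^d$, with the exponential kernel, the gap is*
$$O\big(\sqrt T+\min\{d^d,\;T(\log\log T)^2/\log T\}\big)$$
*with high probability. On any convex body inside the ball, given by a linear optimization oracle, it is $O(T\log\log T/\sqrt{\log T})$. The hidden constants are absolute.*
2. ***Scalar outcomes.*** *On $[-1,1]$, with a kernel whose RKHS contains all Lipschitz functions, the gap is at most $12\sqrt T$.*
3. ***Arbitrary outcomes.*** *Let $\mathcal Y$ and $\kappa$ be arbitrary. If each outcome has conditional density at most $M$ with respect to one unknown probability measure, the expected gap is $O(\sqrt{MT}\log^{3/2}T)$. No optimization oracle for $\mathcal Y$ is needed.*

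Item 1 is the main result. It replaces two moments on the ball, and one moment on a convex body, by all moments. On the ball it rests on the following algorithm.

**Theorem 2 (Informal).** *A function $g$ of the form (1) can be maximized over the unit ball, to additive error $\varepsilon\|g\|_{\mathcal G}$, in randomized time $\mathrm{poly}(d)\exp(\tilde O(1/\varepsilon))$.*

The dimension-free rate in item 1 is slow, but a rate of this type is forced. For a single cubic test, a polynomial-time generator with gap $\mathrm{poly}(d)\,T^{1-\delta}$ would imply $\mathsf{NP}\subseteq\mathsf{P/poly}$. Unless $\mathsf{NP}$ has circuits of size $2^{n^{o(1)}}$, the two entries of the minimum cannot be improved to $2^{d^{o(1)}}$ or to $T/(\log T)^{\omega(1)}$ (Theorem 4).

We do not determine the optimal power of $\log T$. Our total running time is also a larger polynomial in $T$ than that of Farina and Perdomo, so their algorithm remains faster on the classes it covers.

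### 1.2 Example Applications

Below, $c(x,\mu)$ is any function in the RKHS of $k_0$, such as the indicator of a subgroup.

**Joint extremes of rainfall.** Let $y_t$ record normalized rainfall at $d$ sites. Covariances do not determine how often three or four sites flood together. Item 1 controls the error
$$\Big\|\sum_t\mathbb E_{\mu\sim\mathcal D_t}\big[c(x_t,\mu)\,(y_t^{\otimes k}-\mathbb E_\mu\tilde y^{\otimes k})\big]\Big\|_F$$
in the entire $k$th moment tensor, for all $k$ and $c$ at once (Example 1).

**Score distributions.** For scalar outcomes, item 2 matches the real and generated distributions within each subgroup in Wasserstein distance. No number of moments is fixed in advance (Example 2).

**Documents from several sources.** Suppose that an adversary picks one of $M$ unknown distributions over documents in each round, and chooses features that may reveal its choice. Item 3 applies to any efficiently computable bounded kernel on documents, however large the outcome space (Example 3).

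### 1.3 Related Work

OI was introduced by Dwork et al. (2021) and extended to non-binary outcomes in the batch setting by Dwork et al. (2022). Gupta et al. (2022) calibrate scalar moments online, and Dwork et al. (2025) treat kernel classes. The closest work is Farina and Perdomo (2026a). We keep their framework, which combines defensive forecasting (Vovk et al., 2005) with expected variational inequalities, or EVIs (Zhang et al., 2025). Their later reduction (2026b) handles any online-learnable class of coefficient functions $h$. It still requires an oracle for a finite-dimensional convex set of forecasts, so it meets the same obstacle at degree three.

Without a bound on computation, forecasting on general compact spaces is well understood. Vovk (2006) treats it using Ky Fan's minimax theorem. Marx et al. (2025) obtain $\sqrt T$ bounds for continuous Hilbert-valued payoffs in the same way, with provably efficient implementations for particular payoffs. Our contribution concerns running time.

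Frobenius-error approximation by enumerating a small subspace goes back to Frieze and Kannan (1999) and Fernandez de la Vega et al. (2005). Versions for the sphere and for quantum separability appear in Barak et al. (2014), Bakshi et al. (2024), Jeronimo et al. (2026), and Bernasconi and Malavolta (2026). Lee et al. (2019) study the related problem of finding the mode of a kernel density estimate. Square-root savings in the exponent are known for the best separable state problem, under a different normalization (Barak et al., 2017; Jeronimo et al., 2026). We know of no earlier algorithm with the guarantee of Theorem 2.

Smoothed learning with an unknown base measure was studied by Block et al. (2024), whose potential argument we adapt, and recently by Voitovych et al. (2026). Marinov et al. (2026) study approachability when the opponent's action set is unknown.

## 2 Technical Overview

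Defensive forecasting tracks the test that has distinguished best so far and chooses a forecast on which that test cannot gain. This step is an EVI. We solve it by gradient ascent on kernel mean embeddings, replacing each projection by Frank–Wolfe steps. Every iterate is then an explicit distribution, and no moment vector has to be checked or inverted. The only operation on $\mathcal Y$ is to maximize some $g\in\mathcal G$ to error $\varepsilon\|g\|$.

For that problem, normalize $\|g\|=1$ and ignore logarithms. After removing the $\ell$ most influential directions, $g$ is $\ell^{-1/2}$-Lipschitz in the rest. The usual approach discards the remaining directions, which requires $\ell=\varepsilon^{-2}$.

We stop at $\ell=\varepsilon^{-1}$ and spend another $\ell$ guessed bits on the remaining part $w$ of an optimizer. These bits produce a point $m$ such that $w-m$ has coordinates at most $\ell^{-1/2}$ in several relevant bases. The two factors of $\ell^{-1/2}$ multiply. As a result, the terms of degree three and higher agree at $w$ and $m$ to within $1/\ell$, even if $w$ is far from $m$. A quadratic problem remains, which we solve with a linear program and random signs.

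For smoothed data we maximize over past outcomes only, and show that a new outcome rarely does much better than all of them. For the lower bound, the features encode a cubic form and Nature plays its maximizer. A generator with small gap must at some point be able to maximize every such form, and its history up to that point serves as advice for a circuit.

## 3 Efficient EVIs over Distributions

Write $\psi(y)=\kappa(y,\cdot)$ and $\psi(\mu)=\mathbb E_{y\sim\mu}\psi(y)$. Both have norm at most 1.

Call $g\in\mathcal G$ *explicit* if it is given as a finite linear combination of functions $\psi(a)$. For the exponential kernel we also allow powers $\langle a,\cdot\rangle^k$, which span the polynomials. We assume that $\kappa$ can be evaluated in polynomial time. We also assume that the sections $K((x,\mu,\cdot),(x',\mu',y'))$ of the kernel $K$ of $\mathcal H$ can be written explicitly in polynomial time. For product kernels this only requires evaluating $k_0$.

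Our upper bounds count real arithmetic operations. Elementary functions, Gaussian samples and eigendecompositions are treated as exact and of polynomial cost.

**Definition 3.** An *$\varepsilon$-maximizer* for a nonempty set $\mathcal C\subseteq\mathcal Y$ takes an explicit $g$ and returns $y\in\mathcal C$ with $g(y)\ge\sup_{\mathcal C}g-\varepsilon\|g\|_{\mathcal G}$.

The following solver combines the no-regret approach to EVIs (Zhang et al., 2025) with approximate projections in the style of Garber and Kretzu (2022).

> **Algorithm 1: Solving an EVI with a maximizer.**
>
> Input: an operator $S:\mathcal P\to\mathcal G$ and an $\varepsilon$-maximizer for $\mathcal C$.
>
> Let $\mu_1$ be a point mass in $\mathcal C$. For $j=1,\dots,J=\lceil\varepsilon^{-2}\rceil$:
> 1. Set $w=\psi(\mu_j)+\varepsilon S(\mu_j)$ and $\mu=\mu_j$.
> 2. Call the maximizer on $w-\psi(\mu)$ to get $y$. If $\langle w-\psi(\mu),\psi(y)-\psi(\mu)\rangle>\varepsilon^2$, replace $\mu$ by $(1-\varepsilon^2/4)\mu+(\varepsilon^2/4)\delta_y$ and repeat this step.
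> 3. Set $\mu_{j+1}=\mu$.
>
> Return the uniform distribution $\mathcal D$ on $\mu_1,\dots,\mu_J$.

**Proposition 1.** *Let $0<\varepsilon\le1$, and suppose every $S(\mu)$ is explicit with norm at most 1. Algorithm 1 makes $O(\varepsilon^{-4})$ calls to the maximizer, and*
$$\mathbb E_{\mu\sim\mathcal D}\langle S(\mu),\psi(y)-\psi(\mu)\rangle\le5\varepsilon\qquad\text{for all }y\in\mathcal C.$$

The proof is in Appendix A.

**Implementing the maximizer.** Part (a) below is the formal version of Theorem 2. Parts (b) and (c) use standard methods. All three are proved in Appendix B.

**Proposition 2.** *Let $\kappa$ be the exponential kernel and $0<\varepsilon\le1$. There are $\varepsilon$-maximizers with the following running times, up to factors polynomial in $d$ and the size of $g$.*

*(a) For the unit ball, with failure probability $\eta$: $\ \exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))\log(2/\eta)$.*

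*(b) For a convex body inside the unit ball, given by a linear optimization oracle: $\ \exp(O(\varepsilon^{-2}\log^2(2/\varepsilon)))$.*

*(c) For the unit ball: $\ (2d)^{O(d)}\mathrm{poly}(1/\varepsilon)$.*

## 4 Online Generative Models without Moment Oracles

Let $\Phi(x,\mu,y)\in\mathcal H$ represent evaluation at $(x,\mu,y)$. Since $\mathcal H$ is $\kappa$-bounded, $|f(x,\mu,y)|\le\|f\|_{\mathcal H}$ for all $f$. Hence $\|\Phi(x,\mu,y)\|\le1$.

> **Algorithm 2: The generator.**
>
> Set $Z_0=0$. In round $t$:
> 1. Let $F_t=Z_{t-1}/\|Z_{t-1}\|$, or $F_t=0$ if $Z_{t-1}=0$. On seeing $x_t$, define $S_t(\mu)=F_t(x_t,\mu,\cdot)$.
> 2. Run Algorithm 1 on $S_t$ with an $\varepsilon_t$-maximizer for a set $\mathcal C_t\subseteq\mathcal Y$. Announce its output $\mathcal D_t$.
> 3. On seeing $y_t$, set $Z_t=Z_{t-1}+\Delta_t$, where
> $$\Delta_t=\mathbb E_{\mu\sim\mathcal D_t}\big[\Phi(x_t,\mu,y_t)-\mathbb E_{\tilde y\sim\mu}\Phi(x_t,\mu,\tilde y)\big].$$

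The vector $Z_t$ is a combination of $\mathrm{poly}(t,\max_{s\le t}1/\varepsilon_s)$ kernel functions. So $S_t(\mu)$ is explicit, and all work outside the maximizer is polynomial in these parameters.

**Theorem 3.** *Let $\mathcal H$ be $\kappa$-bounded, and put $\zeta_t=\max\{0,\langle F_t,\Delta_t\rangle\}$. For all $T$ and all $f\in\mathcal H$, Algorithm 2 satisfies*
$$\mathrm{OIGap}_T(f)\le\|f\|_{\mathcal H}\Big(2\sqrt T+\sum_{t\le T}\zeta_t\Big).$$
*Moreover, $\zeta_t\le5\varepsilon_t$ whenever $y_t\in\mathcal C_t$.*

*Proof.* The gap equals $|\langle f,Z_T\rangle|$. Since $\|\Delta_t\|\le2$,
$$\|Z_t\|^2\le\|Z_{t-1}\|^2+2\zeta_t\|Z_{t-1}\|+4\le(\|Z_{t-1}\|+\zeta_t)^2+4.$$
Put $E_t=\sum_{s\le t}\zeta_s$. By induction and the triangle inequality in $\mathbb R^2$,
$$\|Z_t\|\le\sqrt{(2\sqrt{t-1}+E_t)^2+4}\le2\sqrt t+E_t.$$
Finally, $\langle F_t,\Delta_t\rangle=\mathbb E_{\mu\sim\mathcal D_t}\langle S_t(\mu),\psi(y_t)-\psi(\mu)\rangle$, so Proposition 1 gives the last claim. ∎

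### 4.1 Generative Models for High-Dimensional Outcomes

**Corollary 1.** *Let $\kappa$ be the exponential kernel and $\mathcal H$ be $\kappa$-bounded. Algorithm 2 can be run in time $\mathrm{poly}(d,t,\log(2/\eta))$ in round $t$ so that, against any Nature, the following hold for all $T\ge16$ and all $f\in\mathcal H$. Here $C$ is an absolute constant.*

*(a) If $\mathcal Y$ is the unit ball, then with probability at least $1-\eta$,*
$$\mathrm{OIGap}_T(f)\le\|f\|_{\mathcal H}\Big(12\sqrt T+\min\Big\{5d^d,\ \frac{CT(\log\log T)^2}{\log T}\Big\}\Big).$$

*(b) If $\mathcal Y$ is a convex body as in Proposition 2(b), then*
$$\mathrm{OIGap}_T(f)\le C\|f\|_{\mathcal H}\,\frac{T\log\log T}{\sqrt{\log T}}.$$

*Proof.* Take $\mathcal C_t=\mathcal Y$ and $L_t=\log(t+16)$.

For (a), in rounds $t<d^d$ use Proposition 2(a) with $\varepsilon_t=(\log L_t)^2/L_t$. Its exponential factor is $e^{O(L_t)}=\mathrm{poly}(t)$. Split a failure probability of $\eta/(2t^2)$ among the calls in round $t$. In rounds $t\ge d^d$ use Proposition 2(c) with $\varepsilon_t=t^{-1/2}$. There $(2d)^{O(d)}=\mathrm{poly}(t)$.

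The later rounds contribute at most $2\sqrt T$ to $\sum_t\varepsilon_t$. The earlier rounds contribute at most $d^d$. Splitting the sum at $t=\sqrt T$ shows that they also contribute $O(T(\log\log T)^2/\log T)$. Now apply Theorem 3.

For (b), use Proposition 2(b) with $\varepsilon_t=\log L_t/\sqrt{L_t}$ and argue in the same way. ∎

One can also trade time for rounds. Taking $\varepsilon_t=\varepsilon$ on the ball gives average gap $7\varepsilon\|f\|_{\mathcal H}$ after $\lceil\varepsilon^{-2}\rceil$ rounds, in total time $\mathrm{poly}(d)\exp(\tilde O(1/\varepsilon))$. This number of rounds is optimal up to a constant, already for fair coin flips.

**Example 1.** For a product kernel, the test $c(x,\mu)\langle A,y^{\otimes k}\rangle$ has norm at most $\sqrt{e\,k!}\,\|c\|\,\|A\|_F$. Taking the supremum over $\|A\|_F\le1$ bounds the moment error in Section 1.2 by Corollary 1, with $\sqrt{e\,k!}\,\|c\|$ in place of $\|f\|_{\mathcal H}$.

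### 4.2 Generative Models for Scalar Outcomes

On $[-1,1]$, take $\kappa(y,y')=(2+\min\{y,y'\})/3$. Its RKHS is the Sobolev space with $\|g\|^2=3\big(g(-1)^2+\int_{-1}^1 g'^2\big)$.

**Corollary 2.** *For this kernel and any $\kappa$-bounded $\mathcal H$, Algorithm 2 can be run in polynomial time with $\mathrm{OIGap}_T(f)\le12\|f\|_{\mathcal H}\sqrt T$.*

*Proof.* We have $\|\psi(y)-\psi(y')\|^2=|y-y'|/3$, so searching a grid of spacing $\varepsilon^2$ is an $\varepsilon$-maximizer. Apply Theorem 3 with $\varepsilon_t=t^{-1/2}$. ∎

**Example 2.** Consider a product kernel and a test $c(x,\mu)g(y)$. Subtracting $g(-1)$ from $g$ leaves the gap unchanged. So the gap is at most $30\|c\|\sqrt T$ for every 1-Lipschitz $g$, and at most $30\|c\|\sqrt{jT}$ for $g(y)=y^j$.

### 4.3 Generative Models for Arbitrary Outcomes

Let $\mathcal Y$ be a measurable space with one known point, and assume that $\mathcal G$ is separable and $\psi$ is measurable. Let $\nu_t$ be the law of $y_t$ given everything that precedes it, including $x_t$ and $\mathcal D_t$. Call Nature *$M$-smooth* if there is a fixed probability measure $\nu$ with $d\nu_t/d\nu\le M$ for all $t$. The features are unrestricted, and the Learner knows neither $\nu$ nor $M$.

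**Corollary 3.** *Run Algorithm 2 with $\varepsilon_t=t^{-1/2}$ and $\mathcal C_t=\{y_1,\dots,y_{t-1}\}$, using the known point in round 1. This takes polynomial time. For any $\kappa$-bounded $\mathcal H$, any $M$-smooth Nature and any $T\ge2$,*
$$\mathbb E\sup_{\|f\|_{\mathcal H}\le1}\mathrm{OIGap}_T(f)=O\big(\sqrt{MT}\log^{3/2}T\big).$$

This generator reweights past outcomes according to the current features. The proof is in Appendix C.

**Example 3.** If Nature draws each outcome from one of $M$ fixed distributions, chosen adaptively, then it is $M$-smooth with respect to their uniform mixture.

### 4.4 Limits on Efficient Generation

Let $\mathcal Y$ be the unit ball, and let the features be rational symmetric 3-tensors $x$ with $\|x\|_F\le1$. Define
$$f_\star(x,y)=\langle x,y^{\otimes3}\rangle/5.$$
By (1), the space spanned by $f_\star$, with $\|f_\star\|=1$, is $\kappa$-bounded for the exponential kernel. In this subsection, time is measured in bit operations and includes drawing the generated sample.

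**Theorem 4.** *Suppose a randomized polynomial-time generator has $\mathbb E\,\mathrm{OIGap}_T(f_\star)\le B(d,T)$ on every fixed sequence of rational data. Let $\delta>0$ be a constant.*

*(a) If $B(d,T)\le\mathrm{poly}(d)\,T^{1-\delta}$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*(b) If $B(d,T)\le2^{d^{o(1)}}T^{1-\delta}$, or if $B(d,T)\le\mathrm{poly}(d)\,T/(\log T)^{\omega(1)}$, then every problem in $\mathsf{NP}$ has circuits of size $2^{n^{o(1)}}$.*

Farina and Perdomo note that their method requires polynomial optimization over $\mathcal Y$. The proof in Appendix D shows that every method does, up to non-uniform advice.

## A Proof of Proposition 1

Fix an iteration $j$, and let $\lambda=\varepsilon^2/4$. Initially $\|w-\psi(\mu)\|^2\le\varepsilon^2$. Since $\|\psi(y)-\psi(\mu)\|\le2$, each replacement in step 2 lowers this quantity by at least $2\lambda\varepsilon^2-4\lambda^2=\varepsilon^4/4$. So there are at most $4/\varepsilon^2$ replacements, and $\|w-\psi(\mu)\|\le\varepsilon$ throughout. This gives the bound on the number of calls.

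Write $m_j=\psi(\mu_j)$. When step 2 stops, the stopping rule and the maximizer's guarantee give
$$\langle w-m_{j+1},\psi(y)-m_{j+1}\rangle\le2\varepsilon^2\qquad\text{for every }y\in\mathcal C.$$
Therefore
$$\|m_{j+1}-\psi(y)\|^2\le\|w-\psi(y)\|^2+4\varepsilon^2\le\|m_j-\psi(y)\|^2-2\varepsilon\langle S(\mu_j),\psi(y)-m_j\rangle+5\varepsilon^2.$$
Summing over $j$ and using $\|m_1-\psi(y)\|^2\le4$, we obtain
$$\frac1J\sum_{j\le J}\langle S(\mu_j),\psi(y)-m_j\rangle\le\frac2{\varepsilon J}+\frac{5\varepsilon}2\le5\varepsilon.\qquad∎$$

## B Proof of Proposition 2

We may assume $\|g\|=1$ and $\varepsilon\le1/2$. All constants in $O(\cdot)$ are absolute, so it suffices to achieve error $O(\varepsilon)$.

For a symmetric tensor $A$, write $A(a,b^j)$ for its contraction with one copy of $a$ and $j$ copies of $b$, and similarly for other lists of vectors. The remaining indices stay free. We repeatedly use $\|A(a)\|_F\le\|A\|_F\|a\|$.

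### B.1 Dimension Reduction and Parts (b) and (c)

Let $q=\lceil2\log_2(1/\varepsilon)\rceil+2$. By (1) and Cauchy–Schwarz, the terms of degree above $q$ contribute at most $(\sum_{k>q}1/k!)^{1/2}\le\varepsilon$ on the unit ball. We discard them, so that $g$ is a polynomial of degree at most $q$ with $\|g\|\le1$. It is $O(1)$-Lipschitz on the ball, since $\sum_k k\|A_k\|_F\le\sum_k k/\sqrt{k!}$.

Define the positive semidefinite matrix $R_{ij}=\langle\partial_ig,\partial_jg\rangle_{\mathcal G}$. It is computable in polynomial time: the derivatives are explicit sums of powers, different degrees are orthogonal, and $\langle\langle a,\cdot\rangle^k,\langle b,\cdot\rangle^k\rangle_{\mathcal G}=e\,k!\langle a,b\rangle^k$. By (1),
$$\operatorname{Tr}R=e\sum_k k\cdot k!\,\|A_k\|_F^2\le q.$$
Let $V_j$ be the span of the top $j$ eigenvectors of $R$, with $V_j=\mathbb R^d$ for $j\ge d$. Since $\|\partial_ag\|^2=a^\top Ra$,
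$$\|\partial_ag\|_{\mathcal G}\le\sqrt{q/j}\,\|a\|\qquad\text{for all }a\perp V_j. \tag{2}$$

Let $n=\lceil q/\varepsilon^2\rceil$, and let $P$ be the orthogonal projection onto $V_n$. On the ball, $|\partial_ag(y)|\le\|\partial_ag\|_{\mathcal G}$. Integrating along the segment from $Py$ to $y$ gives
$$|g(y)-g(Py)|\le\varepsilon\qquad\text{for }\|y\|\le1. \tag{3}$$

The *grid* of $V_j$ consists of the points in its unit ball whose eigenvector coordinates are multiples of $\varepsilon/\sqrt j$. It has at most $(3\sqrt j/\varepsilon)^j$ points. Rounding coordinates toward zero moves any point of that ball to the grid, by a distance of at most $\varepsilon$ and without increasing its norm.

**Proof of (b).** For each grid point $u\in V_n$, find $y_u\in\mathcal Y$ minimizing $\|Py-u\|^2$ to within $\varepsilon^2$. The Frank–Wolfe method does this with $O(\varepsilon^{-2})$ linear optimizations. Return the $y_u$ with the largest value of $g$.

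If $y^*$ is optimal and $\|u-Py^*\|\le\varepsilon$, then $\|Py_u-Py^*\|\le3\varepsilon$. By (3) and the Lipschitz bound, $g(y_u)\ge g(y^*)-O(\varepsilon)$. The grid has $\exp(O(q^2/\varepsilon^2))$ points. ∎

**Proof of (c).** By Renegar (1992), feasibility of $s$ polynomial inequalities of degree at most $q$ in $d$ real variables can be decided with $(sq)^{O(d)}$ arithmetic operations and comparisons.

Use bisection to find $\theta\ge\max g-\varepsilon$ such that the system $g(y)\ge\theta$, $\|y\|^2\le1$ is feasible. Then bisect the coordinates to find a box of diameter $\varepsilon$ containing a solution. Return the projection of its center onto the ball, which is within $\varepsilon$ of that solution. Every query has $s\le2d+2$. The total cost is $(dq)^{O(d)}\le(2d)^{O(d)}e^q$, using $q^j\le j!\,e^q$, and $e^q=\mathrm{poly}(1/\varepsilon)$. ∎

### B.2 Part (a): The Euclidean Ball

Set
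$$\ell=\lceil q/\varepsilon\rceil,\qquad\sigma=\sqrt{q/\ell},\qquad\tau=1/\sqrt\ell.$$
Since $\log(2n)=O(q)$,
$$\sigma\tau\sqrt{\log(2n)}+\tau^2=O(\varepsilon). \tag{4}$$

Let $W=V_n\cap V_\ell^\perp$. Project an optimizer onto $V_n$ and round its $V_\ell$ component to the grid. By (3), this gives a grid point $v\in V_\ell$ and a vector $w\in W$ with
$$\|w\|\le\rho:=\sqrt{1-\|v\|^2},\qquad g(v+w)\ge\max g-O(\varepsilon). \tag{5}$$
The algorithm tries every $v$, and we analyze this one. It does not know $w$. If $W=\{0\}$, the grid search already suffices.

For $z\in W$, expand $g(v+z)=\sum_{k=0}^qB_k(z^k)$, where the $B_k$ are symmetric tensors on $W$.

**Lemma 1.** *For $k\ge1$ and $a\in W$, we have $\|B_k\|_F=O(4^{-k})$ and $\|B_k(a)\|_F=O(4^{-k}\sigma\|a\|)$.*

*Proof.* Let $h\in\mathcal G$ have coefficient tensors $H_j$. Its $k$th Taylor tensor at $v$ is $\sum_{j\ge k}\binom jkH_j(v^{j-k})$. Since $\binom jk\le4^{-k}5^j$, this tensor has Frobenius norm at most
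$$4^{-k}\|h\|\sum_j5^j/\sqrt{j!}=O(4^{-k}\|h\|).$$
Restriction to $W$ does not increase the norm. Taking $h=g$ gives the first bound. For the second, take $h=\partial_ag$, whose $(k-1)$th Taylor tensor restricts to $kB_k(a)$, and use (2) with $j=\ell$. ∎

Write $g(v+z)=Q(z)+r(z)$, where $Q$ collects the terms of degree at most two and
$$r(z)=z^\top N(z)z,\qquad N(z)=\sum_{k=3}^qB_k(z^{k-2}).$$
Each term of the symmetric matrix $N(w)$ has at least one contraction with $w$. So Lemma 1 gives $\|N(w)\|_F=O(\sigma)$.

**Step 1: Guessing $N(w)$.** Draw independent vectors $u_1,\dots,u_{q-2}\sim\mathcal N(0,\tau^2I_W)$ and form the symmetric matrix
$$\hat N=\sum_{k=3}^qB_k(u_1,\dots,u_{k-2}).$$
The analysis uses the Gaussian shift from the standard proof of the dual Sudakov inequality. Brandão and Harrow (2015) also use matrix concentration to build operator-norm nets.

**Lemma 2.** *With probability at least $e^{-q\ell}/4$, we have $\|\hat N-N(w)\|_{\rm op}=O(\varepsilon)$.*

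*Proof.* First consider the shifted law $u_j=w+\tau\gamma_j$, with independent standard Gaussian vectors $\gamma_j$ in $W$. By multilinearity,
$$\hat N-N(w)=\sum_{k=3}^q\ \sum_{\emptyset\ne I\subseteq[k-2]}\tau^{|I|}B_k\big((\gamma_j)_{j\in I},w^{k-2-|I|}\big).$$
The mean squared Frobenius norm of a term is at most $\tau^{2|I|}\|B_k\|_F^2$. So a term with $|I|\ge2$ has expected operator norm $O(4^{-k}\tau^2)$.

A term with $I=\{j\}$ equals $\tau\sum_i\gamma_{ji}C_i$, where $C_i=B_k(e_i,w^{k-3})$ for an orthonormal basis $(e_i)$ of $W$. For every unit vector $a\in W$, Lemma 1 gives
$$a^\top\Big(\sum_iC_i^2\Big)a=\|B_k(a,w^{k-3})\|_F^2=O(16^{-k}\sigma^2).$$
For symmetric matrices of size at most $n$, the Gaussian series bound (Tropp, 2015, Theorem 4.1.1) states that
$$\mathbb E\Big\|\sum_i\gamma_{ji}C_i\Big\|_{\rm op}\le\sqrt{2\log(2n)}\,\Big\|\sum_iC_i^2\Big\|_{\rm op}^{1/2}.$$
So this term has expected operator norm $O(4^{-k}\sigma\tau\sqrt{\log(2n)})$.

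There are at most $2^k$ terms for each $k$. By (4), $\mathbb E\|\hat N-N(w)\|_{\rm op}=O(\varepsilon)$. By Markov's inequality, the desired event has probability at least $1/2$ under the shifted law.

The likelihood ratio of the shifted law to the centered law has second moment $\exp((q-2)\|w\|^2/\tau^2)\le e^{q\ell}$ under the centered law. By Cauchy–Schwarz, the event has centered probability at least $e^{-q\ell}/4$. ∎

Assume from now on that this event holds.

**Step 2: Flattening the residual.** For $m\in W$ and $3\le k\le q$, define a positive semidefinite matrix $G_k(m)$ on $W$ by
$$z^\top G_k(m)z=\|B_k(m,m,z)\|_F^2.$$
Let $L(m)$ contain the following unit vectors and their negatives:

- an orthonormal eigenbasis of each of $B_2$, $\hat N$ and $G_3(m),\dots,G_q(m)$;
- the normalizations of $m$, $\nabla Q(m)$ and $\hat Nm$, when these are nonzero.

Thus $|L(m)|=O(qn)$. The algorithm enumerates the tree of depth $\ell$, rooted at $0$, in which the children of $m$ are the points $m+\tau a$ with $a\in L(m)$. An energy-increment argument, as in Frieze and Kannan (1999), locates a good node.

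**Lemma 3.** *For some node $m$, the residual $z=w-m$ satisfies $\|z\|\le\rho$ and*
$$|\langle a,z\rangle|\le\tau\qquad\text{for all }a\in L(m). \tag{6}$$
*For this node, $\|m\|\le2\rho$ and*
$$g(v+w)=g(v+m)+z^\top B_2z+O(\varepsilon). \tag{7}$$

*Proof.* Start at the root. If (6) fails, some $a\in L(m)$ has $\langle a,z\rangle>\tau$. Moving to $m+\tau a$ then lowers $\|z\|^2$ by more than $\tau^2=1/\ell$. Initially $\|z\|\le\rho\le1$, so the walk stops within $\ell$ steps. At that point $\|m\|\le\|w\|+\|z\|\le2\rho$.

We prove (7) by three estimates, each using (4).

First, $\nabla Q(m)=B_1+2B_2m$ has norm $O(\sigma)$ by Lemma 1. By (6), $|\langle\nabla Q(m),z\rangle|=O(\sigma\tau)$. Hence
$$Q(w)=Q(m)+z^\top B_2z+O(\varepsilon).$$

Second, $\|\hat N\|_{\rm op}=O(\sigma+\varepsilon)$, so (6) gives $|z^\top\hat Nm|\le\tau\|\hat Nm\|=O(\varepsilon)$. Let $(a_i)$ be the listed eigenbasis of $\hat N$, sorted by eigenvalue, and let $(\lambda_i)$ be the sorted eigenvalues of $N(w)$. By Weyl's inequality, corresponding eigenvalues of the two matrices differ by $O(\varepsilon)$. By (6) and Cauchy–Schwarz,
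$$|z^\top\hat Nz|\le\sum_i|\lambda_i|\langle a_i,z\rangle^2+O(\varepsilon)\le\tau\|N(w)\|_F\|z\|+O(\varepsilon)=O(\varepsilon).$$
It follows that
$$r(w)=w^\top\hat Nw+O(\varepsilon)=m^\top\hat Nm+O(\varepsilon)=m^\top N(w)m+O(\varepsilon).$$

Third, replacing the copies of $w$ by $m$ one at a time gives
$$m^\top N(w)m-r(m)=\sum_{k=3}^q\sum_{j=0}^{k-3}B_k(m,m,z,w^j,m^{k-3-j}).$$
Since $\|w\|\le1$ and $\|m\|\le2$, the inner sum has absolute value at most $2^k\|B_k(m,m,z)\|_F$. Applying (6) to the eigenbasis of $G_k(m)$, and then Lemma 1,
$$\|B_k(m,m,z)\|_F^2\le\tau^2\operatorname{Tr}G_k(m)=\tau^2\|B_k(m,m)\|_F^2=O(16^{-k}\sigma^2\tau^2).$$
So the double sum is $O(\sigma\tau)$. Together with the second estimate, this gives $r(w)=r(m)+O(\varepsilon)$. Adding the first estimate proves (7). ∎

**Step 3: Recovering the quadratic term.** Let $(e_i)$ now be the listed eigenbasis of $B_2$, with eigenvalues $b_i$. At each node $m$, solve the linear program
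$$\max\sum_ib_i\beta_i\quad\text{subject to}\quad0\le\beta_i\le\tau^2,\quad\sum_i\beta_i\le\min\{1,(\rho+2\tau)^2-\|m\|^2\}.$$
Skip the node if the program is infeasible. Otherwise draw $\xi=\sum_i\pm\sqrt{\beta_i}\,e_i$ with independent fair signs. Let $\hat w$ be the projection of $m+\xi$ onto the ball of radius $\rho$ in $W$. Record the candidate $v+\hat w$, which lies in the unit ball.

**Lemma 4.** *At the node of Lemma 3, the program is feasible and $\mathbb E\,g(v+\hat w)\ge g(v+w)-O(\varepsilon)$.*

*Proof.* The choice $\beta_i=\langle e_i,z\rangle^2$ is feasible. Indeed, $\|z\|\le1$, and (6) gives both $\beta_i\le\tau^2$ and
$$\|m\|^2+\|z\|^2=\|w\|^2-2\langle m,z\rangle\le\rho^2+4\rho\tau.$$
Hence the optimal $\beta$ satisfies
$$\mathbb E\,Q(m+\xi)=Q(m)+\sum_ib_i\beta_i\ge Q(m)+z^\top B_2z. \tag{8}$$

Next we bound the change in $r$. The odd moments of $\xi$ vanish, and $\|\mathbb E\xi^{\otimes2}\|_F^2=\sum_i\beta_i^2\le\tau^2$. Let $\xi'$ be an independent copy of $\xi$. Since $|\langle\xi,\xi'\rangle|\le1$, every even $j\ge4$ satisfies
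$$\|\mathbb E\xi^{\otimes j}\|_F^2=\mathbb E\langle\xi,\xi'\rangle^j\le\mathbb E\langle\xi,\xi'\rangle^4\le3\Big(\sum_i\beta_i^2\Big)^2\le3\tau^4.$$
Now expand
$$\mathbb E\,r(m+\xi)-r(m)=\sum_{k=3}^q\ \sum_{\substack{2\le j\le k\\ j\text{ even}}}\binom kj\big\langle B_k(m^{k-j}),\mathbb E\xi^{\otimes j}\big\rangle.$$
For $j=2$ there is at least one contraction with $m$, so Lemma 1 bounds the inner product by $O(4^{-k}2^{k-j}\sigma\tau)$. For $j\ge4$ the bound is $O(4^{-k}2^{k-j}\tau^2)$. Since $\sum_j\binom kj2^{k-j}\le3^k$, summing over $k$ gives
$$\mathbb E\,r(m+\xi)=r(m)+O(\varepsilon). \tag{9}$$

It remains to account for the projection. The constraints give $\|m+\xi\|^2\le(\rho+2\tau)^2+2|\langle m,\xi\rangle|$, so
$$\|m+\xi\|\le\rho+2\tau+\frac{|\langle m,\xi\rangle|}{\rho+2\tau}.$$
They also give $\mathbb E|\langle m,\xi\rangle|\le\tau\|m\|\le\tau(\rho+2\tau)$. Thus $\mathbb E\|m+\xi-\hat w\|\le3\tau$.

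Both $m+\xi$ and $\hat w$ lie in the ball of radius 3 in $W$. On that ball, Lemma 1 shows that $g(v+\cdot)$ has Lipschitz constant $O(\sigma\sum_kk\,3^{k-1}4^{-k})=O(\sigma)$. So the projection costs $O(\sigma\tau)=O(\varepsilon)$ in expectation. Combining this with (7), (8) and (9) proves the lemma. ∎

**Proof of (a).** By (5) and Lemma 4, the nonnegative random variable $\max g-g(v+\hat w)$ has mean $O(\varepsilon)$. It is therefore $O(\varepsilon)$ with probability at least $1/2$.

One trial performs Steps 1–3 for every grid point $v$. By Lemma 2, it records a good candidate with probability at least $e^{-q\ell}/8$. Run $\lceil8e^{q\ell}\log(2/\eta)\rceil$ independent trials and return the best candidate. This fails with probability at most $\eta$.

There are at most $(3\sqrt\ell/\varepsilon)^\ell$ grid points, each tree has $(O(qn))^\ell$ nodes, and each tensor has at most $n^q$ entries. All three quantities are $e^{O(q\ell)}$, and $q\ell=O(\varepsilon^{-1}\log^2(2/\varepsilon))$. ∎

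## C Proof of Corollary 3

Checking every point of $\mathcal C_t$ is an exact maximizer, so the running time is polynomial. For $t\ge2$, define
$$g_t=\mathbb E_{\mu\sim\mathcal D_t}S_t(\mu),\qquad c_t=\max_{s<t}g_t(y_s),\qquad\phi_t=\max\{0,g_t-c_t\}.$$
These are determined before $y_t$ is drawn. They satisfy $\|g_t\|\le1$, $|c_t|\le1$ and $0\le\phi_t\le2$.

Applying Proposition 1 to the past outcome attaining $c_t$ gives $\zeta_t\le5\varepsilon_t+\phi_t(y_t)$. Also $\zeta_1=0$. By Theorem 3, it suffices to bound $\sum_{t=2}^T\mathbb E\int\phi_t\,d\nu_t$.

The function $\phi_t$ vanishes on the past outcomes. We first show that it is also small under their laws. The proof encodes a predictor by its mistakes, as in Ben-David et al. (2009).

**Lemma 5.** *The quantity $U_t=\sum_{s<t}\int\phi_t^2\,d\nu_s$ satisfies $\mathbb EU_t=O(\log^2(2t))$.*

*Proof.* In each round, draw a second, conditionally independent outcome $y_s'\sim\nu_s$, hidden from both players. Then $\mathbb EU_t=\mathbb E\sum_{s<t}\phi_t(y_s')^2$. For $0<\gamma\le2$, let $n_\gamma$ count the rounds $s<t$ with $\phi_t(y_s')\ge\gamma$.

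List these $2(t-1)$ points round by round, ordering each pair by a fair coin. Label the real outcomes negative and the counted hidden outcomes positive. Leave the others unlabeled.

Embed $y$ as $(\psi(y),1)$, which has squared norm at most 2. The vector $(g_t,-c_t-\gamma/2)$ has squared norm at most 5. Its inner product with each labeled point has the correct sign and absolute value at least $\gamma/2$. The perceptron bound (Novikoff, 1962) is the product of the two squared norms divided by the squared margin. So a perceptron that updates only on its mistakes at labeled points makes at most $40/\gamma^2$ mistakes.

For each fixed set $I$ of at most $40/\gamma^2$ positions, define a labeling rule. It runs the perceptron, reverses the prediction at positions in $I$, and updates only at those positions, using the reversed label. Its label at a position depends only on the list up to that position. There are at most $(2t)^{40/\gamma^2}$ such rules. The one for the true mistake set is correct on all labeled points.

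Let $a_I$ count the rounds in which rule $I$ gives at least one positive label, and put
$$X_I=2^{a_I}\,\mathbf 1\{\text{rule }I\text{ labels every real outcome negative}\}.$$
Given the past and the current ordered pair, each member of the pair is equally likely to be the real outcome. So each round multiplies $X_I$ by a factor of conditional mean at most 1, and $\mathbb EX_I\le1$. The true mistake set has $X_I\ge2^{n_\gamma}$. Hence $\mathbb E2^{n_\gamma}\le(2t)^{40/\gamma^2}$, and Jensen's inequality gives $\mathbb En_\gamma\le40\gamma^{-2}\log_2(2t)$.

Using $n_\gamma\le t$ for $\gamma\le t^{-1/2}$, we conclude that
$$\mathbb EU_t=\int_0^22\gamma\,\mathbb En_\gamma\,d\gamma\le1+80\log_2(2t)\log(2\sqrt t).\qquad∎$$

We now pass from the past laws to the current one, following the potential argument of Block et al. (2024). Define
$$p_t=\frac1M\frac{d\nu_t}{d\nu}\in[0,1],\qquad P_t=\sum_{s<t}p_s,\qquad\alpha_t=\int\frac{p_t}{1+P_t}\,d\nu.$$
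Since $u\le2\log(1+u)$ on $[0,1]$, telescoping gives $\sum_{t\le T}\alpha_t\le2\log(1+T)$. Moreover,
$$\int\phi_t\,d\nu_t=M\int\frac{\phi_tp_t}{1+P_t}\,d\nu+M\int\phi_t\sqrt{P_t}\cdot\frac{p_t\sqrt{P_t}}{1+P_t}\,d\nu\le2M\alpha_t+\sqrt{M\alpha_tU_t}.$$
The inequality uses Cauchy–Schwarz, the identity $M\int\phi_t^2P_t\,d\nu=U_t$, and the bound $p_t^2P_t/(1+P_t)^2\le p_t/(1+P_t)$.

Sum over $t$, take expectations, and apply Cauchy–Schwarz again. By Lemma 5, the result is
$$O\big(M\log T+\sqrt{MT}\log^{3/2}T\big).$$
For $M\le T$ the second term dominates. For $M>T$ the corollary follows from the trivial bound $\|Z_T\|\le2T$. ∎

## D Proof of Theorem 4

**Lemma 6.** *Restrict to features encoded with $b$ bits and outcomes encoded with $O(d\log(2d/\varepsilon))$ bits. Suppose a generator runs for $T$ rounds in total time $R$ and has $\mathbb E\,\mathrm{OIGap}_T(f_\star)\le\varepsilon T$ on every fixed sequence. Then a circuit of size $\mathrm{poly}(R,b,d,1/\varepsilon)$ maximizes $f_\star(x,\cdot)$ over the ball to within $4\varepsilon$, for every such $x$.*

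*Proof.* For each $x$, fix an encodable outcome $y(x)$ whose value is within $\varepsilon$ of the maximum. Call a sequence of pairs $(x_s,y(x_s))$ *good* if the following holds for every $x$. When the generator is given this sequence and then $x$, its sample satisfies
$$\mathbb Ef_\star(x,\tilde y)\ge f_\star(x,y(x))-\varepsilon.$$
The expectation is over all of the generator's randomness, including that of earlier rounds.

Some sequence of length less than $T$ is good. Otherwise we could start from the empty sequence and append a violating pair $T$ times. The resulting fixed sequence would have expected signed gap above $\varepsilon T$, a contradiction.

Hard-wire a good sequence. On any input $x$, the sample has expected suboptimality at most $2\varepsilon$. It is thus within $4\varepsilon$ of optimal with probability at least $1/2$. The best of $b+1$ independent runs fails with probability at most $2^{-b-1}$. By a union bound, as in Adleman (1978), one fixed choice of random bits works for all $x$. ∎

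We combine this with the reduction of Nesterov (2003). Let a graph have $n$ vertices, a nonempty edge set $E$, and clique number $\omega$. The theorem of Motzkin and Straus (1965) states that
$$\max_{\|u\|=1}\sum_{ij\in E}u_i^2u_j^2=\tfrac12(1-1/\omega).$$
Put $d=n+|E|$. Optimizing first over the direction of $z$, and then over the two norms, gives
$$\max_{\|u\|^2+\|z\|^2\le1}\ \sum_{ij\in E}z_{ij}u_iu_j=\sqrt{\tfrac2{27}(1-1/\omega)}.$$
Let $x$ be the symmetric tensor of this cubic, divided by $d$. Then $\|x\|_F\le1$, and $x$ has $\mathrm{poly}(d)$ bits. Distinct clique numbers give maxima of $f_\star(x,\cdot)$ that differ by $\Omega(d^{-3})$. So for $\varepsilon=cd^{-3}$, with a small absolute constant $c$, the circuit of Lemma 6 determines $\omega$.

Under the hypothesis of (a), $B(d,T)\le\varepsilon T$ for some $T=\mathrm{poly}(d)$, so Clique has polynomial-size circuits. Under either hypothesis of (b), the same inequality holds for $T=\lceil2^{d^\gamma}\rceil$, for every fixed $\gamma>0$ and all large $d$. Clique then has circuits of size $2^{n^{o(1)}}$. Both conclusions follow because Clique is NP-complete. ∎
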